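# NONIGNORABLE DROP-OUT BETWEEN TWO FIXED VISITS: IDENTIFIABILITY OF A REVERSIBLE DIFFUSION COVARIATE AND ROOT-$n$ THEORY IN A SCALAR COX MODEL

Claude

*Autonomous unpublished manuscript*

A covariate is recorded at scheduled visits, and subjects drop out at a rate that depends on its current, unobserved value. Inference in this design usually rests on a parametric description of the covariate. We assume instead that it is a time-homogeneous reversible diffusion with unknown coefficients. In any dimension, two visits identify the drift and the diffusion matrix, even if the hazard is an arbitrary unknown bounded function of time and of the current value. We then consider a scalar covariate reflected in a bounded interval and a Cox hazard, with recorded drop-out times and no other censoring before the second visit. Under known smoothness and positivity bounds, with a baseline hazard of bounded variation, we estimate the regression coefficient, the cumulative baseline hazard and the distribution function of the covariate in the absence of drop-out. The estimators are root-$n$ consistent and jointly asymptotically Gaussian, the last two in $L^2$. Asymptotic variances are estimated consistently.

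**1. Introduction.** In the model of Cox [8], a subject whose covariate follows the path $Z$ fails at time $t$ at the rate

$$\lambda_0(t)\exp[\beta_0Z(t)]. \tag{1.1}$$

If the path is recorded continuously, $\beta_0$ and $\Lambda_0(t)=\int_0^t\lambda_0$ can be estimated at the rate $n^{-1/2}$ without modeling $Z$ [3]. In a trial with scheduled visits, however, $Z$ is recorded at a few times common to all subjects, and never at the failure time. When failure means drop-out, the loss of the later measurements is nonignorable. One then wants to know both $\beta_0$ and the distribution that the covariate would have shown had nobody left.

Dupuy, Grama and Mesbah [11] study this design through a joint likelihood with a parametric density for the covariate, such as the transition model of [12]. Joint models with random effects [23, 24, 26] confine the trajectories to a finite-dimensional family, and the diffusion models reviewed in [25] specify the form of the dynamics. Kernel weighting [5] avoids such assumptions, but it uses randomly scattered visit times and converges more slowly than $n^{-1/2}$. Aue, Hörmann and Ofner [4] estimate a Gauss–Markov process nonparametrically, with random visit times and with drop-out that is missing at random. Selection models for nonignorable drop-out [10] are known to depend on assumptions that the data cannot verify [19, 22]. Nonparametric identification is usually obtained from outside information, such as an instrument [9] or a refreshment sample [16].

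In this paper we keep the fixed schedule and the Markov structure of a transition model, and we remove its parametric form. There are two main results.

First, let $Z$ be a time-homogeneous reversible diffusion in any dimension, and let the hazard be $c(t,Z(t))$ with $c$ bounded and otherwise unknown. Then two visits identify the drift and the diffusion matrix (Theorem 1). No proportional hazards assumption, drop-out times or short gaps between visits are needed. For a smooth scalar reflected diffusion, the transition law among completers is already enough, and the hazard may also contain an unknown bounded additive term depending on the baseline value.

Second, take the scalar reflected case with hazard (1.1), recorded drop-out times and the bounds of Section 2. Then a minimum distance estimator recovers $\beta_0$, $\Lambda_0$ and the drop-out-free distribution function at the rate $n^{-1/2}$, uniformly over the model (Theorem 2). It is asymptotically normal at interior points (Theorem 3). Identifiability and invertibility of the linearized model are proved, not assumed. If time homogeneity is relaxed, the rate for $\beta_0$ cannot be better than $n^{-1/3}$ (Proposition 3).

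To our knowledge neither result was known. The closest mathematical work is of two kinds. Without drop-out, the generator of a reversible diffusion is the logarithm of its transition operator, and this underlies low-frequency inference for diffusions [13, 15, 20]. With a time-varying hazard, the survivors' operator is a time-ordered product of noncommuting operators and that argument is lost. The initial-to-final inverse problems of [2, 6] recover a time-dependent potential when the differential operator is a known Laplacian. Here the potential is a nuisance and the differential operator is unknown.

Section 2 gives the model. Section 3 proves identifiability and defines the estimator. Section 4 contains the large sample theory, and Section 5 discusses the assumptions. Technical proofs are in the Appendix.

**2. The statistical model.** We use only the first two visits, placed at times $0$ and $1$. The process $Z$ is defined whether or not the subject remains in the study. Let $T$ be the drop-out time, $X=\min(T,1)$ and $\Delta=\mathbb 1_{\{T\le1\}}$. We observe $n$ independent copies of

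$$\mathbf Y=(X,\Delta,Z(0),(1-\Delta)Z(1)).$$

Write $W^s$ for the $L^2$ Sobolev space of order $s$ on $(0,1)$, and $W^1_0$ for the functions in $W^1$ that vanish at both ends. Identifiability is studied under C1–C3, and estimation under C1–C6.

C1. $Z$ is a continuous time-homogeneous Markov process. Its transition probabilities are $q_t(x,y)m(y)\,dy$ on an open set $D\subset\mathbb R^d$, with $q_t$ symmetric and positive. The domain of its generator $-A$ in $L^2(m)$ contains $C_c^\infty(D)$, on which
$$-Au=m^{-1}\operatorname{div}(ma\nabla u)=\operatorname{tr}(a\nabla^2u)+b\cdot\nabla u .$$
The function $m>0$ and the positive definite matrix $a$ belong to $C^1(D)$.

C2. $Z(0)$ has a density $\nu$ that is positive a.e. on $D$.

C3. $P(T>t\mid Z)=\exp\{-\int_0^tc(u,Z(u))\,du\}$, with $c\ge0$ bounded and measurable.

C4. $D=(0,1)$, the process is reflected at $0$ and $1$, and $m$ and $p=ma$ belong to $W^3$ and are positive on $[0,1]$. Thus $Au=-(pu')'/m$ with Neumann boundary conditions.

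C5. $c(t,z)=\lambda(t)e^{\beta z}$. For a known $M$, the parameter $\theta=(\nu,m,p,\lambda,\beta)$ lies in the set $\Theta$ defined by $\int\nu=\int m=1$ and
$$\nu,m,p,\lambda\ge1/M,\qquad \|\nu\|_{W^2},\ \|m\|_{W^3},\ \|p\|_{W^3},\ \sup\lambda+\mathrm{TV}(\lambda),\ |\beta|\le M .$$

C6. The true value $\theta_0$ satisfies these bounds with a constant smaller than $M$.

Condition C1 expresses reversibility. It holds for nonexplosive or reflected scalar diffusions with smooth nondegenerate coefficients, and for the corresponding gradient diffusions on connected domains. In these cases $a$ and $b$ determine the transition law. Stationarity is not assumed, since $\nu$ is unrelated to $m$.

Condition C3 allows several causes of loss, each depending on the current value. In C5 the baseline hazard may be discontinuous and $\beta$ may be zero. We give $\Theta$ the topology of $W^1\times C^2\times C^2\times L^2\times\mathbb R$, in which it is compact.

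Under C4, let $(\mu_k,e_k)_{k\ge0}$ be the eigenvalues and normalized eigenfunctions of $A$. Put $\ell=\int_0^1a^{-1/2}$ and $y(z)=\ell^{-1}\int_0^za^{-1/2}$. Liouville's asymptotic formulas ([17], Chapter 1) state that, uniformly in $z$,

$$\begin{aligned}\mu_k&=(k\pi/\ell)^2+O(1),\\ e_k&=(2/\ell)^{1/2}(mp)^{-1/4}\cos(k\pi y)+O(1/k),\\ e_k'&=-k\pi y'(2/\ell)^{1/2}(mp)^{-1/4}\sin(k\pi y)+O(1).\end{aligned} \tag{2.1}$$

Throughout, a bar marks objects belonging to a second model, a dot is a time derivative, and $C$ is a constant that may change from line to line.

**3. Identifiability and minimum distance estimation.**

3.1. *Identifiability under an arbitrary hazard.*

THEOREM 1. *Consider two models on the same set $D$ that satisfy* C1–C3.

(i) *If they give the same law to $(\Delta,Z(0),(1-\Delta)Z(1))$, then $a=\bar a$ and $b=\bar b$.*

(ii) *If both also satisfy* C4, *it is enough that they give the same conditional law to $Z(1)$ given $Z(0)$ and $T>1$. This remains true when an unknown bounded term $c_0(t,Z(0))\ge0$ is added to each hazard.*

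The idea is that a bounded hazard can move the spectral subspaces of $A$ only by a bounded amount of energy. At energy $\mu$, a change of diffusion matrix moves them by order $\mu$ and a change of drift by order $\mu^{1/2}$. The next two lemmas make the first statement precise without using spectral gaps.

Let $A\ge0$ be self-adjoint on a Hilbert space. Let $c_t$ be a strongly measurable family of self-adjoint operators with $\|c_t\|\le M$. We call $U:w_0\mapsto w_1$ a *time-one map of $A$* if $w$ is the mild solution of $\dot w=-(A+c_t)w$ for such a family. The adjoint $U^*$ is the time-one map for $c_{1-t}$. For $\mu\in\mathbb R$ and $R>0$, write $P=\mathbb 1_{(-\infty,\mu-R]}(A)$ and $Q=\mathbb 1_{[\mu+R,\infty)}(A)$.

LEMMA 1. *With $C$ depending only on $M$,*

$$\|w_t\|\le C\|w_0\|^{1-t}\|w_1\|^t, \tag{3.1}$$

$$\|Pw_0\|+e^\mu\|Qw_1\|\le CR^{-1}(\|w_0\|+e^\mu\|w_1\|). \tag{3.2}$$

PROOF. Inequality (3.1) is the classical logarithmic convexity estimate (see [1]), whose proof we recall. Suppose first that $A$ is bounded and $w_0\neq0$, and put $N=\langle Aw,w\rangle/\|w\|^2$. Then

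$$\dot N=-2\{\|(A-N)w\|^2+\operatorname{Re}\langle(A-N)w,cw\rangle\}/\|w\|^2\le M^2/2,$$

and the derivative of $\log\|w\|$ is within $M$ of $-N$. Hence $\log\|w_t\|$ is within $M+M^2/4$ of a convex function, which gives (3.1). For general $A$, apply this to $\min(A,j)$ and let $j\to\infty$ in Duhamel's formula.

By (3.1), $v_t=e^{\mu t}w_t$ satisfies $\|v_t\|\le C(\|v_0\|+\|v_1\|)$. Duhamel's formula gives

$$Qv_1=e^{\mu-A}Qv_0-\int_0^1e^{(1-t)(\mu-A)}Qc_tv_t\,dt,\qquad Pv_0=e^{A-\mu}Pv_1+\int_0^1e^{t(A-\mu)}Pc_tv_t\,dt .$$

Since $e^{-R}$ and $\int_0^1e^{-tR}dt$ are at most $1/R$, (3.2) follows. □

LEMMA 2. *Let $U_1,U_2$ be time-one maps of $A_1,A_2$, possibly on different spaces. If $JU_1=U_2B$ for bounded operators $J$ and $B$, then $\|Q_2JP_1\|\le C/R$, with $C$ independent of $\mu$ and $R$.*

PROOF. Put $T_j=e^\mu U_j$ and let $g=P_1g$ have norm one. Define $h=(\mathrm{Id}+T_1T_1^*)^{-1}g$ and $f=T_1^*h$, so that $g=h+T_1f$. We have $\|h\|^2+\|f\|^2=\langle g,h\rangle$, and hence $\|h\|,\|f\|\le1$. Applying (3.2) to $U_1^*$ gives

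$$\|h\|^2+\|f\|^2=\langle g,P_1h\rangle\le CR^{-1}(\|h\|+\|f\|).$$

Thus $\|h\|\le C/R$. Now $Jg=Jh+T_2Bf$, where $Bf$ and $T_2Bf=J(g-h)$ have bounded norms. Applying (3.2) to $U_2$ gives $\|Q_2T_2Bf\|\le C/R$. □

PROOF OF THEOREM 1. Let $Kf(x)=E[f(Z(1))\exp\{-\int_0^1c(t,Z(t))\,dt\}\mid Z(0)=x]$. Expanding the exponential and using the Markov property shows that $K$ is a time-one map of $A$ on $L^2(m)$.

(i) By hypothesis $K=\bar K$. Let $M$ bound both hazards. The density of $K$ lies between $e^{-M}q_1(x,y)m(y)$ and $q_1(x,y)m(y)$, and similarly for $\bar K$. Since $q_1$ and $\bar q_1$ are symmetric, $r=\bar m/m$ satisfies $r(y)\le e^{2M}r(x)$. The norms of $L^2(m)$ and $L^2(\bar m)$ are therefore equivalent.

The adjoints, each taken in its own space, satisfy $r\bar K^*=K^*r$. Lemma 2 with $J=B=r$ gives

$$|\langle Qu,\bar Pv\rangle_{\bar m}|\le CR^{-1}\|u\|\|v\|. \tag{3.3}$$

Lemma 2 applied to $K=\bar K$, with $J=B=\mathrm{Id}$, gives

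$$|\langle Pu,\bar Qv\rangle_{\bar m}|\le CR^{-1}\|u\|\|v\|. \tag{3.4}$$

Fix $x_0\in D$, $\xi\in\mathbb R^d$ and a real $\chi\in C_c^\infty(\mathbb R^d)$ with $\int\chi^2=1$. For large $k$ let

$$g(x)=k^{d/4}\chi(k^{1/2}(x-x_0))e^{ik\xi\cdot x}.$$

With $\alpha=\xi^Ta(x_0)\xi$ and $\bar\alpha=\xi^T\bar a(x_0)\xi$, differentiation gives

$$\|(A-k^2\alpha)g\|+\|(\bar A-k^2\bar\alpha)g\|=O(k^{3/2}). \tag{3.5}$$

Suppose that $\bar\alpha<\alpha$, and take $\mu=k^2(\alpha+\bar\alpha)/2$ and $R=k^2(\alpha-\bar\alpha)/4$. By (3.5), $\|g-Qg\|+\|g-\bar Pg\|\to0$. Then (3.3) gives $\langle g,g\rangle_{\bar m}\to0$, whereas the limit is $\bar m(x_0)>0$. Exchanging the models, we conclude that $a=\bar a$.

Now put $\mu=k^2\alpha$, $\rho=k^{3/2}$ and $L=k^{3/4}$. Let $E_j$ and $\bar E_j$ be the spectral projections of $A$ and $\bar A$ on $[jL,(j+1)L)$. Since $\|A-\sum_jjLE_j\|\le L$, and likewise for $\bar A$,

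$$\langle Ag,g\rangle_{\bar m}-\langle g,\bar Ag\rangle_{\bar m}=\sum_{j,l}(j-l)L\,\langle E_jg,\bar E_lg\rangle_{\bar m}+O(L). \tag{3.6}$$

The terms with $|j-l|\le1$ sum to $O(L)$. For the other terms the two spectral intervals are at least $|j-l|L/2$ apart. By (3.3) and (3.4), each is then at most $C\|E_jg\|\|\bar E_lg\|$ in modulus. The Cauchy–Schwarz inequality with weights $1+(jL-\mu)^2/\rho^2$, together with (3.5), gives

$$\sum_j\|E_jg\|+\sum_l\|\bar E_lg\|\le C(\rho/L)^{1/2}.$$

So the right side of (3.6) is $O(L+\rho/L)=O(k^{3/4})$. The left side equals

$$-\langle(b-\bar b)\cdot\nabla g,g\rangle_{\bar m}=-ik\,\bar m(x_0)\,(b-\bar b)(x_0)\cdot\xi+o(k).$$

Hence $b=\bar b$.

(ii) The conditional law is $K(x,\cdot)/K1(x)$, whatever $c_0$ may be. Thus $K=\gamma\bar K$ with $\gamma=K1/\bar K1$, and both $\gamma$ and $r$ are bounded away from zero and infinity. Now $r\bar K^*=K^*(r/\gamma)$, so (3.3) still holds, as does its version with the models exchanged. Only these two inequalities were used to prove $a=\bar a$.

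The two models therefore share $\ell$ and $y$. For fixed $j\ge1$ we have $\mu_{k+j}-\bar\mu_k\to\infty$, so (3.3) and (2.1) give

$$0=\lim_{k\to\infty}\langle e_{k+j},\bar e_k\rangle_{\bar m}=\int_0^1r^{1/2}\cos(j\pi y)\,dy .$$

Hence $r$ is constant and $b=\bar b$. □

3.2. *The estimator.* From now on C1–C5 hold. Let $\mathbb W$ be the dual of $W^1$, where $W^1$ is normed by $\{f(1)^2+\int f'^2\}^{1/2}$. For a signed measure $\tau$ this gives the Cramér–von Mises norm

$$\|\tau\|_{\mathbb W}^2=\tau([0,1])^2+\int_0^1\tau([0,u])^2\,du .$$

Let $g_i(z)=\cos(i\pi z)$, let $\varepsilon_x$ be the point mass at $x$, and set

$$\Phi(\mathbf Y)=\Big(\varepsilon_{Z(0)},\ \big(2^{-i}g_i(Z(0))(1-\Delta)\varepsilon_{Z(1)},\ 2^{-i}g_i(Z(0))\Delta\,\varepsilon_X\big)_{i\ge0}\Big).$$

This is a bounded random element of the Hilbert sum $\mathbb H$ of copies of $\mathbb W$. Its mean $F(\theta)=E_\theta\Phi(\mathbf Y)$ determines the law of $\mathbf Y$. With $F_n=n^{-1}\sum_{j=1}^n\Phi(\mathbf Y_j)$, we define

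$$\hat\theta_n\in\operatorname*{argmin}_{\theta\in\Theta}\|F_n-F(\theta)\|_{\mathbb H}.$$

No bandwidth or sieve dimension has to be chosen.

The error will be measured in a norm that is weak on the functional components. Put $\omega(z)=\cos\pi z$. Let $\mathbb V$ be the space of functions $\omega'u$ with $u\in W^2\cap W_0^1$, normed by $\|u\|_{W^2}$. Define the Hilbert space

$$\mathbb X=\{\delta=(\delta_\nu,\delta_m,\delta_p,\delta_\lambda,\delta_\beta)\in\mathbb W\times\mathbb W\times\mathbb V^*\times\mathbb W\times\mathbb R:\ \delta_\nu\text{ and }\delta_m\text{ vanish on constants}\}.$$

Functions act as functionals by Lebesgue integration, and smooth elements are dense in $\mathbb X$. The norm $\|\theta-\bar\theta\|_{\mathbb X}$ dominates $|\beta-\bar\beta|$, $|\Lambda(1)-\bar\Lambda(1)|$ and $\|\Lambda-\bar\Lambda\|_{L^2}$.

We next write differences of $F$ in an exactly linear form, a device also used in [20]. Let $\langle u,v\rangle=\int uvm$. For $g\in W^2$ and $f,h\in W^1$, where $h$ is a function of time, consider

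$$\dot w=-(A+c)w,\quad w_0=g\nu/m;\qquad\qquad\dot\varphi=\bar A\varphi+\bar c(\varphi-h(t)),\quad\varphi_1=f. \tag{3.7}$$

Put $V(z)=e^{\beta z}$ and $V^\sharp(z)=z\int_0^1e^{[\bar\beta+u(\beta-\bar\beta)]z}du$. Put also $I_0(t)=\langle Vw_t,1\rangle$ and $I_1(t)=\langle Vw_t,\varphi_t\rangle$. Define

$$\begin{aligned}S^g_{\theta,\bar\theta}\delta\,(f,h)={}&\delta_\nu(g\varphi_0)+\delta_m\Big(\int_0^1w_t\bar A\varphi_t\,dt\Big)-\delta_p\Big(\int_0^1w_t'\varphi_t'\,dt\Big)\\&+\delta_\lambda(hI_0-I_1)+\delta_\beta\int_0^1\bar\lambda(t)\langle V^\sharp w_t,h(t)-\varphi_t\rangle\,dt,\end{aligned} \tag{3.8}$$

and $S_{\theta,\bar\theta}\delta=(\delta_\nu,(2^{-i}S^{g_i}_{\theta,\bar\theta}\delta)_{i\ge0})$. Finally, let $G_\theta\in\mathbb W$ be the law of $Z(1)$ in the absence of drop-out. We use the same symbol for its distribution function.

PROPOSITION 1. *The operator $S_{\theta,\bar\theta}:\mathbb X\to\mathbb H$ is bounded and is continuous in operator norm on $\Theta^2$. Moreover,*

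$$F(\theta)-F(\bar\theta)=S_{\theta,\bar\theta}(\theta-\bar\theta).$$

*Likewise $G_\theta-G_{\bar\theta}=\mathcal D_{\theta,\bar\theta}(\theta-\bar\theta)$ for a norm-continuous family of operators $\mathcal D_{\theta,\bar\theta}:\mathbb X\to\mathbb W$.*

PROPOSITION 2. *The map $F$ is continuous and one-to-one on $\Theta$, and a measurable minimizer $\hat\theta_n$ exists.*

Both propositions are proved in the Appendix.

**4. Large sample properties.**

4.1. *Root-$n$ consistency.*

THEOREM 2. *Under* C1–C5 *there is a constant $C$, depending only on $M$, such that*

$$\|\theta-\bar\theta\|_{\mathbb X}\le C\|F(\theta)-F(\bar\theta)\|_{\mathbb H}\qquad\text{for all }\theta,\bar\theta\in\Theta. \tag{4.1}$$

*Consequently $\hat\theta_n$ is consistent in the topology of $\Theta$, and for all $n$,*

$$\sup_{\theta\in\Theta}E_\theta\big[\,|\hat\beta_n-\beta|^2+\|\hat\Lambda_n-\Lambda\|_{L^2}^2+\|G_{\hat\theta_n}-G_\theta\|_{L^2}^2\big]\le C/n .$$

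The main task is to show that $S_\theta=S_{\theta,\theta}$ is bounded below. Lemma 3 reduces this to injectivity on regular directions, and Lemma 4 proves that injectivity. We use the spaces $H_s$ and the estimates collected at the start of the Appendix.

LEMMA 3. *If $S_\theta$ is not bounded below, there is a nonzero $\delta\in\mathbb X$ with $S_\theta\delta=0$, $\delta_\nu=0$, $\delta_m\in W^2$ and $\delta_p,\delta_\lambda\in L^2$.*

PROOF. Consider a weak and a strong space,

$$\mathbb Y_{-1}=H_{-1}\times H_{-1}\times\mathbb W\times\mathbb R,\qquad\mathbb Y_2=H_2\times H_2\times L^2\times\mathbb R .$$

To $x=(\eta,\zeta,\delta_\lambda,\delta_\beta)$ we associate $\delta$ by

$$\delta_\nu=0,\qquad\delta_m(u)=\langle\eta,u\rangle,\qquad\delta_p(\omega'v')=\langle\zeta,Av\rangle\quad(v\in H_3).$$

Formula (3.8) makes sense for all such $\delta$, and we denote it by $S^gx$. The map $v'\mapsto Av$ is an isomorphism from $W^2\cap W_0^1$ onto $\{u\in H_1:\langle u,1\rangle=0\}$. Hence every $\delta\in\mathbb X$ with $\delta_\nu=0$ arises from some $x\in\mathbb Y_{-1}$ of comparable norm. If $x\in\mathbb Y_2$, then $\delta_m=m\eta\in W^2$, and $\delta_p=p\zeta'/\omega'\in L^2$ by Hardy's inequality.

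*Step 1: the principal part.* Put $\mathfrak d(u,v)=\delta_m(uAv)-\delta_p(u'v')$. For $\sigma\in\{-1,2\}$,

$$|\mathfrak d(u,v)|\le C\|x\|_{\mathbb Y_\sigma}\|u\|_3\|v\|_{2-\sigma}. \tag{4.2}$$

For $\sigma=-1$ this follows from Lemma A.1. For $\sigma=2$, note that $\eta u\in H_2$ and $p\zeta'u'/\omega'\in W_0^1$, and integrate by parts.

Let the test pair $(f,h)$ range over $H_1\times W^1$ when $\sigma=-1$, and over $H_{-2}\times L^2$ when $\sigma=2$. We claim that on both scales

$$S^gx\,(f,h)=\mathfrak d(w_1,\Gamma f)+\delta_\lambda(hI_0)+\mathcal Kx\,(f,h),\qquad\Gamma=\int_0^1e^{-tA}dt, \tag{4.3}$$

with $\mathcal K$ compact. The first two terms are bounded, since $\Gamma$ maps $H_{-\sigma}$ into $H_{2-\sigma}$ and $I_0$ is Lipschitz.

To prove compactness, let $(f_n,h_n)$ tend weakly to zero. By Lemma A.2 and compact embedding, $e^{-(1-t)A}f_n$ and $\varphi^\flat_{n,t}$ tend to zero in $H_{2-\sigma}$ for each $t<1$. By (4.2) and Lemma A.2, the two integrands on the right of (A.3), with $\mathfrak d$ in place of $\mathcal B$, are dominated by $C\|x\|\{t(1-t)\}^{-15/16}$. Their integrals therefore tend to zero uniformly over $\|x\|\le1$. When $\sigma=-1$, (A.4) shows that $I_1\to0$ in $W^1$. When $\sigma=2$, $I_1\to0$ pointwise and $|I_1(t)|\le C(1-t)^{-3/8}$, so $I_1\to0$ in $L^2$. The term in $\delta_\beta$ is bounded and has rank one. This proves (4.3).

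*Step 2: the final states $w_1$ are dense in $H_3$ as $g$ ranges over cosine polynomials.* Let $U(t,s)$ be the propagator of the first equation in (3.7). By (A.2) and Duhamel's formula, $U(1,t):H_0\to H_3$ is bounded for $t<1$. Suppose that a functional $\Xi$ on $H_3$ annihilates all these $w_1$, and define $\psi_t\in H_0$ by $\langle\psi_t,v\rangle=\Xi(U(1,t)v)$.

The functions $g\nu/m$ are dense in $H_0$, so $0=\psi_0=U(t,0)^*\psi_t$. Inequality (3.1), after rescaling time, shows that $U(t,0)^*$ is one-to-one. Hence $\psi_t=0$. For $v\in H_3$ we have $U(1,t)v\to v$ in $H_3$ as $t\to1$, because the Duhamel term is $O((1-t)^{1/8})$. Thus $\Xi=0$.

*Step 3: a Fredholm operator.* Choose cosine polynomials $g^{(1)},g^{(2)}$ whose final states are within $\epsilon$ of $1$ and $\omega$ in $H_3$. Define

$$\mathcal Tx=\big(S^{g^{(1)}}x(\cdot,0),\ S^{g^{(2)}}x(\cdot,0),\ S^{1}x(0,\cdot),\ 0\big).$$

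By Step 1, $\mathcal T$ acts on each $\mathbb Y_\sigma$. We have

$$\mathfrak d(1,v)=\langle\eta,Av\rangle,\qquad\mathfrak d(\omega,v)=\langle\omega\eta-\zeta,Av\rangle,\qquad A\Gamma=\mathrm{Id}-e^{-A}.$$

Up to a compact operator and an operator of norm $O(\epsilon)$, $\mathcal T$ is therefore the map

$$x\mapsto(\eta,\ \omega\eta-\zeta,\ I_0\delta_\lambda,\ \delta_\beta).$$

Here $I_0(t)=E[V(Z(t));T>t]$ is Lipschitz and bounded away from zero, so this map is invertible. For small $\epsilon$, $\mathcal T$ is thus Fredholm of index zero on both spaces.

The space $\mathbb Y_2$ is dense in $\mathbb Y_{-1}$. Restricting the functionals that annihilate the range shows that the cokernel on $\mathbb Y_{-1}$ has dimension at most that on $\mathbb Y_2$. The same inequality then holds for the kernels. Since the kernel on $\mathbb Y_2$ is contained in the kernel on $\mathbb Y_{-1}$, the two coincide.

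Finally, let $\|\delta_n\|_{\mathbb X}=1$ and $S_\theta\delta_n\to0$. The $\nu$-component of $\delta_n$ tends to zero. The remaining components give a bounded sequence $x_n\in\mathbb Y_{-1}$ with $\mathcal Tx_n\to0$. Since $\mathcal T$ is Fredholm, a subsequence converges to an element of its kernel, which lies in $\mathbb Y_2$. The associated $\delta$ has the required properties. □

LEMMA 4. *If $\delta\in\mathbb X$ satisfies $S_\theta\delta=0$, $\delta_\nu=0$, $\delta_m\in W^2$ and $\delta_p,\delta_\lambda\in L^2$, then $\delta=0$.*

PROOF. Put $\eta=\delta_m/m$, $\kappa=\eta-\delta_p/p$ and $\delta_c=\delta_\lambda V+\delta_\beta\lambda V^\sharp$. Taking $h=0$ in (3.8) and integrating by parts gives

$$\int_0^1\Big[\int p\kappa\,w_t'\varphi_t'+\int p\eta'\,w_t\varphi_t'-\langle\delta_cw_t,\varphi_t\rangle\Big]dt=0. \tag{4.4}$$

The functions $g\nu/m$ are dense in $H_1$, and $\|w_t'\|_\infty\le Ct^{-1/2}\|w_0\|_1$. Hence (4.4) holds for all $w_0,f\in H_1$.

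Fix $j\ge0$ and let $l=k+j$. Take for $w$ the solution of Lemma A.4 with index $k$, and for $\varphi$ its time-reversed analogue with index $l$. The integrand in (4.4) then carries the factor $e^{(\mu_l-\mu_k)t}$, which we normalize to a probability density on $[0,1]$. This density has $L^2$ norm $O(k^{1/2})$, so the term in $\delta_c$ contributes $O(k^{1/2})$. The term in $\eta'$ contributes $O(k)$. The amplitudes in Lemma A.4 are positive and bounded away from zero, so (4.4) gives $\int p\kappa e_k'e_l'=O(k^{7/4})$. By (2.1) and the Riemann–Lebesgue lemma,

$$0=\lim_kk^{-2}\int p\kappa\,e_k'e_l'=\frac{\pi^2}{\ell^2}\int_0^1\kappa\cos(j\pi y)\,dy .$$

This holds for every $j\ge0$, so $\kappa=0$.

Now (4.4) gives $\int p\eta'e_ke_l'=O(k^{3/4})$, and therefore

$$0=\lim_kk^{-1}\int p\eta'e_ke_l'=-\frac{\pi}{\ell^2}\int_0^1\frac{d\eta}{dy}\sin(j\pi y)\,dy .$$

So $\eta$ is constant. Since $\int m\eta=0$, we get $\delta_m=\delta_p=0$. Lemma A.3 gives $\delta_\lambda=0$ and $\delta_\beta=0$. □

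PROOF OF THEOREM 2. By Lemmas 3 and 4, each $S_\theta$ is bounded below. If (4.1) fails, there are $\theta_n\ne\bar\theta_n$ with $\|F(\theta_n)-F(\bar\theta_n)\|/\|\theta_n-\bar\theta_n\|\to0$. Along a subsequence both converge in $\Theta$, and by Proposition 2 they have the same limit $\theta$. By Proposition 1, $S_{\theta_n,\bar\theta_n}\to S_\theta$ in norm. This contradicts the lower bound on $S_\theta$.

The definition of $\hat\theta_n$ gives $\|F(\hat\theta_n)-F(\theta)\|\le2\|F_n-F(\theta)\|$, and $E_\theta\|F_n-F(\theta)\|^2\le C/n$ because $\Phi$ is bounded. Hence $E_\theta\|\hat\theta_n-\theta\|_{\mathbb X}^2\le C/n$. The bound for $G$ follows from Proposition 1. Since $\Theta$ is compact, the $\mathbb X$-norm induces its topology, which gives consistency. □

4.2. *Asymptotic normality.* Let $S_\theta^+=(S_\theta^*S_\theta)^{-1}S_\theta^*$. By the preceding results this operator is bounded and norm-continuous in $\theta$.

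THEOREM 3. *Under* C1–C6, *in the norm of $\mathbb X$,*

$$\sqrt n(\hat\theta_n-\theta_0)=\frac1{\sqrt n}\sum_{j=1}^nS_{\theta_0}^+\{\Phi(\mathbf Y_j)-F(\theta_0)\}+o_P(1).$$

*In particular, $\sqrt n(\hat\beta_n-\beta_0,\ \hat\Lambda_n-\Lambda_0,\ G_{\hat\theta_n}-G_{\theta_0})$ converges weakly in $\mathbb R\times L^2\times L^2$ to a centered Gaussian element.*

PROOF. We use the projection argument for minimum distance estimators (cf. [18]). Write $S=S_{\theta_0}$, $\hat\delta_n=\sqrt n(\hat\theta_n-\theta_0)$ and $\mathbb G_n=\sqrt n(F_n-F(\theta_0))$. The sequence $\mathbb G_n$ has a Gaussian limit in $\mathbb H$. By Theorem 2 and Proposition 1,

$$\sqrt n\{F(\hat\theta_n)-F(\theta_0)\}=S\hat\delta_n+o_P(1).$$

Let $(\delta^{(j)})$ be a dense sequence of smooth elements of $\mathbb X$. By C6, $\theta_0+\delta^{(j)}/\sqrt n\in\Theta$ for large $n$. So for every fixed $N$,

$$\|\mathbb G_n-S\hat\delta_n\|\le\min_{j\le N}\|\mathbb G_n-S\delta^{(j)}\|+o_P(1).$$

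Let $\Pi=SS^+$ be the orthogonal projection on the range of $S$. As $N\to\infty$, $\min_{j\le N}\|u-S\delta^{(j)}\|$ decreases to $\|u-\Pi u\|$, uniformly on compact sets. Tightness gives $\|\mathbb G_n-S\hat\delta_n\|\le\|\mathbb G_n-\Pi\mathbb G_n\|+o_P(1)$. By Pythagoras' theorem, $S\hat\delta_n=\Pi\mathbb G_n+o_P(1)$. Applying $S^+$ gives the expansion, and Proposition 1 gives the statement about $G$. □

It remains to estimate the variance. Let $\psi(\theta)$ be $\beta$, or $\int f\,d\Lambda$, or $\int f\,dG_\theta$, with $f\in W^1$. The last case includes the mean of $Z(1)$ in the absence of drop-out. By Proposition 1, $\psi$ has a derivative $\psi'_\theta\in\mathbb X^*$ that is continuous in $\theta$.

COROLLARY 1. *Under* C1–C6, *$\sqrt n\{\psi(\hat\theta_n)-\psi(\theta_0)\}$ is asymptotically $N(0,v^2)$, and*

$$\hat v_n^2=\frac1n\sum_{j=1}^n\big[\psi'_{\hat\theta_n}S^+_{\hat\theta_n}\{\Phi(\mathbf Y_j)-F_n\}\big]^2$$

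*converges in probability to $v^2$. Moreover, $v>0$ whenever $\psi'_{\theta_0}\ne0$, and in particular for $\psi=\beta$.*

PROOF. Normality follows from Theorem 3. Consistency of $\hat v_n^2$ follows from the continuity of $\theta\mapsto\psi'_\theta S_\theta^+$ and the boundedness of $\Phi$.

If $v=0$, then $\psi'_{\theta_0}S^+_{\theta_0}\Phi(\mathbf Y)$ is a.s. constant. The laws of $\mathbf Y$ for $\theta\in\Theta$ are mutually equivalent, so $\psi'_{\theta_0}S^+_{\theta_0}F(\theta)$ is constant on $\Theta$. Differentiating in smooth directions gives $\psi'_{\theta_0}=0$. □

**5. Discussion.** On a fixed schedule, the structure of a time-homogeneous reversible diffusion can take the place of a parametric covariate model. Neither qualifier can simply be omitted.

Without reversibility, Theorem 1 fails for $d=2$ even when $c=0$. Adding a rotation of angular speed $2\pi$ to the drift of an isotropic Ornstein–Uhlenbeck process leaves its time-one kernel unchanged. This is the aliasing described in [21].

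Without time homogeneity, Theorem 2 fails.

PROPOSITION 3. *Suppose that some $\theta_0$ with $\beta_0\ne0$ satisfies* C6. *Enlarge the model by allowing the covariate to be $s(t)Z(t)$, where $s$ is an unknown deterministic function with Lipschitz constant at most $1$ and $s(0)=s(1)=1$. Then the minimax risk for $\beta$ under absolute loss is at least a constant times $n^{-1/3}$.*

PROOF. Compare $(\theta_0,s\equiv1)$ with the alternative $\beta=\beta_0/(1-\epsilon)$ and $s(t)=1-\min(\epsilon,t,1-t)$. The measurements at the visits are unchanged. The hazards agree on $[\epsilon,1-\epsilon]$, differ by $O(\epsilon)$ elsewhere, and are bounded away from zero. The Kullback–Leibler divergence between the laws of $(Z,X,\Delta)$ is therefore $O(\epsilon^3)$. Take $\epsilon=n^{-1/3}$ and apply Le Cam's two-point bound. □

Several questions are left open. Theorem 1 gives no rate under an arbitrary hazard, and it does not cover unbounded hazards. We do not claim that $\hat\theta_n$ is efficient, and we have not studied its computation. Section 4 treats neither measurement error, nor additional random censoring, nor vector covariates. Hazards in which an earlier value and the current value both enter the exponent, as suggested in [11], are also outside our results.

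## APPENDIX

Constants in this Appendix are uniform over $\Theta$. Let $H_s$ be the domain of $(1+A)^{s/2}$, with norm $\|\cdot\|_s$, and let $H_{-s}$ be its dual for $\langle\cdot,\cdot\rangle$. With equivalent norms,

$$H_s=W^s\quad(0\le s\le5/4),\qquad H_s=\{u\in W^s:u'(0)=u'(1)=0\}\quad(s=2,3). \tag{A.1}$$

For integer $s$ this is immediate from the form of $A$. The other cases follow by interpolation [14], which also gives $H_{7/4}\subset W^{7/4}\subset C^1$. Thus multiplication by a $W^2$ function is bounded on $H_s$ for $|s|\le5/4$. The spectral theorem gives

$$\|e^{-tA}u\|_{s'}\le Ct^{-(s'-s)/2}\|u\|_s\qquad(s'\ge s,\ 0<t\le1). \tag{A.2}$$

LEMMA A.1. *For $u\in H_3$, multiplication by $u'/\omega'$ has norm at most $C\|u\|_3$ on $W_0^1$ and on $W^2\cap W_0^1$. Hence $\|u'v'\|_{\mathbb V}\le C\|u\|_3\|v\|_3$ for $u,v\in H_3$.*

PROOF. Put $\chi=u'/\omega'$. Near $0$ we have $u'(z)/z=\int_0^1u''(sz)\,ds$, and similarly near $1$. So $\|\chi\|_{W^1}\le C\|u\|_3$, which settles the case of $W_0^1$. Moreover, $\omega'\chi''=u'''-2\omega''\chi'-\omega'''\chi\in L^2$. For $v\in W^2\cap W_0^1$, the functions $v/\omega'$ and $v'$ are bounded. Each term of

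$$(\chi v)''=(\omega'\chi'')(v/\omega')+2\chi'v'+\chi v''$$

therefore has $L^2$ norm at most $C\|u\|_3\|v\|_{W^2}$. □

LEMMA A.2. *Let $w,\varphi$ solve* (3.7) *with $\|g\|_{W^2}\le1$, and write $\varphi_t=e^{-(1-t)\bar A}f+\varphi^\flat_t$. Norms of $\varphi$ refer to $\bar A$. Then*

$$\|w_t\|_{5/4}\le C,\qquad\|w_t\|_{25/8}\le Ct^{-15/16},\qquad\|w_t-w_1\|_3\le Ct^{-15/16}(1-t)^{1/16}.$$

*If $\|f\|_1,\|h\|_{W^1}\le1$, then*

$$\|\varphi_t\|_1\le C,\qquad\|\varphi^\flat_t\|_{25/8}\le C(1-t)^{-1/16}.$$

*If $\|f\|_{-2},\|h\|_{L^2}\le1$, then*

$$\|\varphi_t\|_{-5/4}\le C(1-t)^{-3/8},\qquad\|\varphi^\flat_t\|_{1/8}\le C(1-t)^{-1/16}.$$

PROOF. We have

$$w_t=e^{-tA}w_0-\int_0^te^{-(t-s)A}c_sw_s\,ds,\qquad\varphi^\flat_t=-\int_t^1e^{-(s-t)\bar A}\bar c_s(\varphi_s-h(s))\,ds .$$

Gronwall's lemma gives the first bound on $w$, and (A.2) then gives the second. For the third, start Duhamel's formula at $t$ and use $\|(e^{-\tau A}-\mathrm{Id})u\|_3\le\tau^{1/16}\|u\|_{25/8}$. The integral term is $O((1-t)^{1/8})$.

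In the first case for $\varphi$, Gronwall's lemma gives $\|\varphi_t\|_1\le C$ and $\|\varphi_t\|_{5/4}\le C(1-t)^{-1/8}$. In the second it gives the stated bound in $H_{-5/4}$. By (A.2), the two norms of $\varphi_t^\flat$ are then bounded by constant multiples of

$$1+\int_t^1(s-t)^{-15/16}(1-s)^{-1/8}ds\qquad\text{and}\qquad1+\int_t^1(s-t)^{-11/16}(1-s)^{-3/8}ds .$$

Both are $O((1-t)^{-1/16})$. □

PROOF OF PROPOSITION 1. *The identity.* By the Feynman–Kac formula, the mean of $g(Z(0))\{(1-\Delta)f(Z(1))+\Delta h(X)\}$ is $\langle w_1,f\rangle+\int_0^1h\langle cw,1\rangle\,dt$ under $\theta$. Under $\bar\theta$ it is $\int g\bar\nu\varphi_0$. Moreover,

$$\frac d{dt}\langle w,\varphi\rangle=\int(m-\bar m)w\bar A\varphi-\int(p-\bar p)w'\varphi'-\langle(c-\bar c)w,\varphi\rangle-h\langle\bar cw,1\rangle .$$

Integrate over $t$ and use $c-\bar c=(\lambda-\bar\lambda)V+(\beta-\bar\beta)\bar\lambda V^\sharp$. The difference of the two means is then (3.8) with $\delta=\theta-\bar\theta$.

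*Boundedness.* Let $\mathcal B(u,v)$ denote either $u\bar Av\in W^1$ or $u'v'\in\mathbb V$. Both maps are bounded on $H_3\times H_3$. With $\Gamma=\int_0^1e^{-t\bar A}dt$, which maps $H_1$ into $H_3$,

$$\int_0^1\mathcal B(w_t,\varphi_t)\,dt=\mathcal B(w_1,\Gamma f)+\int_0^1\mathcal B(w_t-w_1,e^{-(1-t)\bar A}f)\,dt+\int_0^1\mathcal B(w_t,\varphi_t^\flat)\,dt. \tag{A.3}$$

By Lemma A.2, the two integrands on the right have norm at most $C\{t(1-t)\}^{-15/16}$. Next,

$$\dot I_1=-\int pw'(V\varphi)'+\int\bar p\,(Vwm/\bar m)'\varphi'-\langle cVw,\varphi\rangle+\langle\bar cVw,\varphi-h\rangle \tag{A.4}$$

is bounded. The function $I_0$ is the special case $\varphi=h=1$. Thus (3.8) is at most $C\|\delta\|_{\mathbb X}\|g\|_{W^2}(\|f\|_{W^1}+\|h\|_{W^1})$ in modulus. Since $\sum_i4^{-i}\|g_i\|_{W^2}^2<\infty$, $S_{\theta,\bar\theta}$ is bounded, and it suffices to prove continuity for fixed $g$.

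*Continuity.* Let $(\theta_n,\bar\theta_n)\to(\theta,\bar\theta)$, and let $(f_n,h_n)\to(f,h)$ weakly in $W^1\times W^1$, hence uniformly. Then $A_n\to A$ in norm as operators $H_2\to L^2$ and $H_3\to W^1$, and likewise for $\bar A_n$. Duhamel's formula for the differences gives

$$w_{n,t}\to w_t,\qquad\varphi_{n,t}\to\varphi_t,\qquad e^{-(1-t)\bar A_n}f_n\to e^{-(1-t)\bar A}f\qquad\text{in }L^2 .$$

These limits also hold in $W^3$, the first for $t>0$ and the others for $t<1$. Indeed, if $u_n$ is bounded in the $H_{25/8}$ norm of $A_n$, then $(1+A_n)u_n$ is bounded in $W^{9/8}$, and so $u_n$ is relatively compact in $W^3$.

By dominated convergence, the last two integrals in (A.3) converge in norm. Since $\lambda_n$ and $\bar\lambda_n$ converge in $L^2$, (A.4) shows that $I_0$ and $I_1$ converge in $W^1$. The function $g\varphi_0$ and the coefficient of $\delta_\beta$ converge as well. The same limits are obtained if $(f_n,h_n)$ is used with the fixed parameters $(\theta,\bar\theta)$. Finally, the identity $\Gamma=(1+\bar A)^{-1}(\mathrm{Id}-e^{-\bar A}+\Gamma)$ shows that $\Gamma_nf_n-\Gamma f_n\to0$ in $W^3$. Hence

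$$\sup_{\|\delta\|\le1}\big|(S^g_{\theta_n,\bar\theta_n}-S^g_{\theta,\bar\theta})\delta\,(f_n,h_n)\big|\to0 .$$

Every bounded sequence $(f_n,h_n)$ has a weakly convergent subsequence, so this proves norm continuity.

The lower bound on $\lambda$ was not used. Taking $c=\bar c=0$, $g=1$ and $h=0$ therefore gives the statement for $G_\theta$. □

LEMMA A.3. *If $\delta=(0,0,0,\delta_\lambda,\delta_\beta)$ with $\delta_\lambda\in L^2$, and $S_{\theta,\bar\theta}\delta=0$, then $\delta=0$.*

PROOF. Put $N(t)=|\delta_\lambda(t)|+|\delta_\beta|$. Take $f=0$ in (3.8), so that $|\varphi_t|\le C\int_t^1|h|$. Since $h$ is arbitrary, Fubini's theorem gives, for each cosine polynomial $g$ and a.e. $t$,

$$\big|\delta_\lambda(t)\langle V,w_t\rangle+\delta_\beta\bar\lambda(t)\langle V^\sharp,w_t\rangle\big|\le C_g\int_0^tN. \tag{A.5}$$

The functions $V$ and $V^\sharp$ are linearly independent, because $V^\sharp\not\equiv0$ and $V^\sharp(0)=0\ne V(0)$. We can thus choose two polynomials $g$ whose vectors $(\langle V,w_0\rangle,\langle V^\sharp,w_0\rangle)$ are independent. By continuity, (A.5) gives $N(t)\le C\int_0^tN$ for a.e. small $t$. Gronwall's lemma forces $\delta_\beta=0$. Then (A.5) with $g=1$ gives $|\delta_\lambda(t)|\le C\int_0^t|\delta_\lambda|$ a.e. on $[0,1]$, so $\delta_\lambda=0$. □

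PROOF OF PROPOSITION 2. Continuity follows from Proposition 1. Since $\Theta$ is a compact metric space, a measurable minimizer exists.

If $F(\theta)=F(\bar\theta)$, the laws of $\mathbf Y$ agree. Thus $\nu=\bar\nu$, and Theorem 1 gives $a=\bar a$ and $b=\bar b$. From $p'/p=b/a$, $m=p/a$ and $\int m=1$ we get $(m,p)=(\bar m,\bar p)$. Proposition 1 and Lemma A.3, applied to $\delta=\theta-\bar\theta$, complete the proof. □

The last lemma constructs solutions that stay close to one eigenfunction. Such solutions are familiar from the Floquet theory of scalar parabolic equations [7].

LEMMA A.4. *For large $k$, the equation $\dot w=-(A+c)w$ has a solution $w_t=e^{-\mu_kt}\{\alpha(t)e_k+\rho_t\}$ with $w_0\in H_1$ such that, uniformly in $t\in[0,1]$,*

$$C^{-1}\le\alpha(t)\le C,\qquad\|\rho_t\|_0\le C/k,\qquad\|\rho_t'\|_\infty\le Ck^{3/4}.$$

PROOF. Let $\Pi_>$ and $\Pi_<$ project on the eigenfunctions with indices above and below $k$. Define

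$$(\mathcal Gu)_t=\int_0^te^{(s-t)(A-\mu_k)}\Pi_>u_s\,ds-\int_t^1e^{(s-t)(A-\mu_k)}\Pi_<u_s\,ds .$$

By (2.1), $\mu_k$ is separated from the other eigenvalues by some $\gamma\asymp k$. As a map from $H_0$ to $H_r$, the kernel of $\mathcal G$ has norm at most $C(k^r+|t-s|^{-r/2})e^{-\gamma|t-s|/2}$. Therefore

$$\sup_t\|(\mathcal Gu)_t\|_r\le Ck^{r-1}\sup_t\|u_t\|_0\qquad(r=0,\ 7/4). \tag{A.6}$$

It suffices to solve

$$\dot\alpha=-\langle c(\alpha e_k+\rho),e_k\rangle,\quad\alpha(0)=1,\qquad\rho=-\mathcal G[c(\alpha e_k+\rho)].$$

The first equation makes $\alpha$ an affine function of $\rho$, with Lipschitz constant bounded uniformly in $k$, and

$$\alpha(t)=\exp\Big\{-\int_0^t\langle c_se_k,e_k\rangle\,ds\Big\}+O\big(\sup_s\|\rho_s\|_0\big).$$

By (A.6), the second equation is then a contraction on $C([0,1];H_0)$ for large $k$. The bounds follow from (A.6) and $H_{7/4}\subset C^1$. □
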